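# Latent Factor Analysis of a Sampled Gaussian Star: The Number of Factors Near and Far from the Dominance Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the exact covariance of a Gaussian star with $n$ observables, constrained minimum trace factor analysis (CMTFA) returns $n-1$ factors if one loading is dominant and one factor otherwise. We determine what it returns from $N\gg n^3$ samples, in two regimes. If the loadings $\alpha_i$ are bounded away from $\pm1$ and $\sum\alpha_i^2$ is of order $n$, the number of factors is
$$n-(0.932\ldots+o(1))\Big[\Big(\sum(1-\alpha_i^2)^{1/2}\Big)^3\Big/\sum(1-\alpha_i^2)^{3/2}\Big]^{1/5}.$$
If one loading is bounded away from $0$ and $\pm1$ and the others share a magnitude of order $1/n$, it is $n-(0.889\ldots+o(1))k^{2/5}$, provided $1\ll k\le n^{c_*}$ for a small absolute constant $c_*$. Here $k$ is the slack in the non-dominance inequality, corrected for sampling noise by an explicit scalar equation. Both results follow from a sharp rank law for Gaussian semidefinite programs with unequal weights.

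## I. INTRODUCTION

Factor analysis writes a covariance matrix as a diagonal matrix $D$ plus a positive semidefinite matrix whose rank counts the latent factors. CMTFA [3], [4] chooses the nonnegative $D$ of largest trace, in the hope of making that rank small.

Three lines of work bear on the rank it returns. The first treats exact covariances. Ledermann [3] and Saunderson et al. [6] gave conditions for recovering a low rank model. Hasan, Wei and Moharrer [1], [2] solved the star completely: the rank is $n-1$ if the largest loading exceeds the sum of the others in magnitude, and $1$ otherwise.

The second treats perturbed covariances. For almost every input the rank is at least $n-\sqrt{2n}$ [7], which has motivated relaxations of CMTFA [8], [9]. This bound does not depend on the loadings.

The third concerns the dual program, an optimization over correlation matrices, with cost drawn from the Gaussian orthogonal ensemble (GOE). Hastings [10] and Aspelmeier and Moore [11] predicted an optimal rank of order $n^{2/5}$, by balancing the spectral edge against the cost of the diagonal constraints. Random optimal ranks are studied rigorously in [12], and [13] proves the GOE law with its constant.

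The closest works to this one are [1] and [13]. The GOE law does not say what becomes of the dichotomy of [1] under sampling. A star has unequal noise variances, so its sampling noise is not rotation invariant. Moreover, a nearly dominant loading confines the dual solution to the vicinity of a vertex.

We prove a sharp rank law for general bounded weights (Theorem 1); the equal weight case without a factor term is the law of [13]. For $N\gg n^3$ we then treat stars with one large loading and equal small ones, in a window around the dominance threshold (Theorem 2), and stars with well spread loadings (Theorem 3). In the window, the solution selects about $k$ of the observables and gives them unequal weights. The rank deficiency is then governed by $k$ instead of $n$.

The main tool is an exact sum of squares identity for a diagonal matrix minus a GOE matrix. It extends the tridiagonal models of Trotter and of Dumitriu and Edelman [17]. The certificate for Theorem 2(a) is of the type used in [14]. The clipping rule in Lemma 7 is a strong field form of the non-rigorous cavity equations of [15]. Standard Gaussian estimates are used as in [18].

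Section II formulates the problem and Section III proves the weighted law. Sections IV and V treat the two regimes. The conclusion and two appendices follow.

## II. PROBLEM FORMULATION AND GENERAL OUTLINE TO THE SOLUTION

The star has covariance $\alpha\alpha^T+\Psi$, where $\Psi=\mathrm{diag}(1-\alpha_i^2)$. Let $\hat\Sigma$ be the second moment matrix of $N$ independent centered Gaussian samples. CMTFA maximizes $\mathrm{tr}\,D$ over diagonal $D$ with $0\preceq D\preceq\hat\Sigma$. We study
$$\hat r=n-\mathrm{rank}(\hat\Sigma-D^*).$$
Throughout, $n\to\infty$ and $N/n^3\to\infty$, and "whp" means with probability tending to one. We write $z_i$ for row $i$ of a matrix $z$, and $\mathrm{avg}$ for the normalized trace. Matrix errors $O(\cdot)$ are in operator norm, while $O_F$ and $o_F$ are in Frobenius norm. The GOE matrix $W$ has variance $1/n$ off the diagonal and $2/n$ on it, so $\|W\|\le2.5$ whp.

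Rotate the sample space so that the vector of latent values lies on the first axis. This writes $\hat\Sigma$ as $ss^T$ plus an independent Wishart matrix with $N-1$ degrees of freedom, where
$$s=(1+O_P(N^{-1/2}))\alpha+N^{-1/2}\Psi^{1/2}g$$
and $g$ is standard normal. When $N/n^3\to\infty$, the standardized Wishart matrix and the GOE have total variation distance $o(1)$ [16]. For any normalizing constant $\psi>0$ we may therefore assume
$$\hat\Sigma=ss^T+\tfrac{N-1}N\Psi-\nu\,aWa,\qquad a=(\Psi/\psi)^{1/2},\quad \nu=\psi\sqrt{n(N-1)}/N.$$

Put $D=\frac{N-1}N\Psi-\nu\Lambda$ and $\lambda\beta\beta^T=ss^T/\nu$, with $\|\beta\|=1$. Without the constraint $D\succeq0$, which we check afterwards, the problem is
$$\min\ \mathrm{tr}\,\Lambda\quad\text{over diagonal }\Lambda\text{ with}\quad Z=\Lambda-aWa+\lambda\beta\beta^T\succeq0.\tag1$$
Its dual maximizes $\langle aWa-\lambda\beta\beta^T,Y\rangle$ over correlation matrices $Y=\sigma\sigma^T$. A feasible pair is optimal exactly when $Z\sigma=0$ [5]. The rows of $\sigma$ are unit vectors, so this equation also shows that the optimal $\Lambda$ is unique.

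We show that the corank of $Z$ is asymptotic to
$$r(a)=c_0\Big[\frac{(\sum a_i)^3}{\sum a_i^3}\Big]^{1/5},\qquad c_0=\frac52\Big(\frac4{15\pi}\Big)^{2/5}=0.932\ldots,$$
when $\beta$ is well spread. Near dominance $\beta$ is concentrated on one coordinate, and we reduce (1) to a much smaller program of the same form.

## III. THE WEIGHTED GAUSSIAN PROGRAM

**Theorem 1.** *Fix $C$. Let $a=\mathrm{diag}(a_i)$ satisfy $0<a_i\le C$ and $\mathrm{avg}(a^2)=1$, with only $o(n^{2/5})$ entries below $1/n$. Let $\beta$ be a unit vector with $|\beta_i|\le Ca_i^2/\sqrt n$, and let $\lambda=\lambda_n\ge0$. Then whp:*

*(i) every correlation matrix within $1$ of the dual optimum has rank at least $(1-o(1))r(a)$;*

*(ii) the optimal $Z$ in (1) has at most $(1+o(1))r(a)$ eigenvalues in $[0,n^{-3}]$.*

*In particular, $\mathrm{corank}\,Z=(1+o(1))r(a)$.*

We need some notation and five lemmas. Set
$$\varepsilon=n^{-2/5},\quad\eta=10^{-3},\quad L=\lceil n^{3/5+\eta}\rceil,\quad\kappa=L/n,\quad K=\lceil n^{2/5+4\eta}\rceil,$$
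$$\chi=\mathrm{avg}(a),\qquad\mu=\mathrm{avg}(a^3),\qquad\Lambda^0=a+\chi a^2.$$
For a matrix $z$ with $n$ rows, put $\|z\|_a^2=\langle z,az\rangle$, $X=azz^Ta$, and
$$\mathcal E(z)=\langle z,(\Lambda^0-aWa)z\rangle,\qquad \mathfrak h(z)^2=\sum a_i(\|z_i\|-n^{-1/2})^2.$$
Call $z$ *normalized* if $\mathrm{tr}\,X=1$.

Let $\nabla$ be the difference operator $(\nabla y)_t=y_t-y_{t-1}$ on $\mathbb R^L$, with $y_0=0$. Its $j$th smallest singular value is of order $j/L$. Let $\Phi$ and $\Phi'$ hold its right and left singular vectors for $j\le K$. Define
$$A_0=\mu^{-1}\nabla^T\nabla+\mu\,\mathrm{diag}(t/n),\qquad A=\Phi^TA_0\Phi.$$
Dirichlet–Neumann bracketing on intervals of length $n^{2/5}$ shows that, for fixed $x>0$, the number of eigenvalues of $A_0$ below $x\varepsilon$ is
$$(1+o(1))\frac1\pi\int_0^\infty\sqrt{\mu(x\varepsilon-\mu t/n)_+}\,dt=(1+o(1))\frac{2n(x\varepsilon)^{3/2}}{3\pi\sqrt\mu}.\tag2$$
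The same count holds for $A$. Indeed, projection onto the range of $\Phi$ moves a unit vector of energy $O(\varepsilon)$ by $O(n^{-3\eta})$ and raises its energy by $o(\varepsilon)$.

Choose $\theta$ so that $X^0=(\theta-A)_+/\chi$ has trace one. By (2), $\theta\sim(15\pi\chi\sqrt\mu/4n)^{2/5}$ and $\mathrm{rank}\,X^0\sim r(a)$. With $\mathcal E_0=\theta-\frac\chi2\|X^0\|_F^2$, every symmetric $\hat X$ satisfies
$$\langle A,\hat X\rangle+\tfrac\chi2\|\hat X\|_F^2=\mathcal E_0+\langle(A-\theta)_+,\hat X\rangle+\tfrac\chi2\|\hat X-X^0\|_F^2+\theta(\mathrm{tr}\,\hat X-1).\tag3$$

**Lemma 1.** *Whp, every normalized $z$ satisfies $\mathcal E(z)\ge-\varepsilon$ and*
$$\|X\|_F^2\lesssim\mathcal E(z)+2\varepsilon+\mathfrak h(z)^2,\qquad\mathfrak h(z)^2\lesssim\mathcal E(z)+2\varepsilon+\|X\|_F^2.$$

**Lemma 2.** *There are a random $n\times L$ matrix $U$ with orthonormal columns, and random diagonal matrices $\delta(M)$ indexed by symmetric $K\times K$ matrices, with the following properties. Always $\|\delta(M)\|\le\sqrt\varepsilon\log^2n$, and whp $\mathrm{avg}(\delta(X^0)^2)\lesssim\varepsilon$. For fixed $C_0$, whp the following holds uniformly over normalized $z$ and over $M$ with $\mathcal E(z),\|X\|_F^2,\|M\|_F^2\le C_0\varepsilon$. The matrix $\hat X=\Phi^TU^TXU\Phi$ has trace $1-o(1)$, and*
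$$\mathcal E(z)+\sum a_i\delta_i(M)\big(\|z_i\|^2-\tfrac1n\big)\ge\langle A+\chi M,\hat X\rangle-\tfrac\chi2\|M\|_F^2-o(\varepsilon).\tag4$$

These two lemmas are proved in Appendix A.

**Lemma 3.** *Suppose $\sigma$ has unit rows, $\|a\sigma\|=o(\sqrt n)$ and $\|p\|=o(\sqrt n)$. Then some $\tilde\sigma$ with unit rows has $\tilde\sigma^T\beta=\sigma^T\beta+p$ and $\|\tilde\sigma-\sigma\|_F\le2\|p\|$.*

*Proof.* Within Frobenius distance $2\|p\|$ of $\sigma$, the matrix $P=\sum\beta_i^2(I-\sigma_i\sigma_i^T)$ is at least $I/2$. Run the flow $\dot\sigma_i=\beta_i(I-\sigma_i\sigma_i^T)P^{-1}p$ for unit time. It preserves row norms, moves $\sigma^T\beta$ with velocity $p$, and has squared speed $p^TP^{-1}p\le2\|p\|^2$. ∎

**Lemma 4.** *Whp some $z$ has all row norms equal to $n^{-1/2}$, $z^T\beta=0$, and $\mathcal E(z)\le\mathcal E_0+o(\varepsilon)$.*

**Lemma 5.** *If the optimal $\Lambda$ satisfies $\|\Lambda-\Lambda^0\|_F^2\lesssim n\varepsilon$ whp, then whp $\Lambda\succeq\Lambda^0-o(1)a$.*

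These two lemmas are proved in Appendix B.

**Proof of Theorem 1.** *Lower bound.* Let $Y=nzz^T$ be within $1$ of optimal. Its objective is $n(2\chi-\mathcal E(z)-\lambda\|z^T\beta\|^2)$, so Lemma 4 gives
$$\mathcal E(z)+\lambda\|z^T\beta\|^2\le\mathcal E_0+o(\varepsilon).$$
Since $\mathfrak h(z)=0$, Lemma 1 gives $\|X\|_F^2\lesssim\varepsilon$. Take $M=\hat X$ in (4) and use (3). We obtain
$$\|\hat X-X^0\|_F^2=o(\varepsilon),\qquad\mathcal E(z)=\mathcal E_0+o(\varepsilon),\qquad\lambda\|z^T\beta\|^2=o(\varepsilon).\tag5$$
By (2), a matrix of rank at most $(1-\gamma)r(a)$ has squared distance at least $c(\gamma)\varepsilon$ from $X^0$, for each fixed $\gamma>0$. As $\mathrm{rank}\,Y\ge\mathrm{rank}\,\hat X$, this proves (i).

*Location of $\Lambda$.* Let $Y=nzz^T$ now be optimal. Put $\delta=\delta(X^0)$ and
$$\Lambda^1=\Lambda^0+a\delta-(\mathcal E_0+\mathrm{avg}(a\delta))a^2,\qquad Z^1=\Lambda^1-aWa,\qquad\Delta=\Lambda-\Lambda^1.$$
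For every $z'$ covered by Lemma 2, inequality (4) with $M=X^0$ reads
$$\langle z',Z^1z'\rangle\ge\langle(A-\theta)_+,\hat X'\rangle-o(\varepsilon).\tag6$$
By (5), $\langle z,Z^1z\rangle=o(\varepsilon)$. Since $\langle z,Zz\rangle=0$, also $\mathrm{avg}(\Delta)=o(\varepsilon)$.

The quadratic form $\mathcal E(u)+\varepsilon\|au\|_F^2$ is nonnegative and is $O(\|u\|_a^2)$. Hence (6) applies to $z-u$, after normalization, whenever $\|u\|_a=\gamma\sqrt\varepsilon$ with $\gamma\le1$. It gives $\langle u,Z^1z\rangle\le O(\gamma^2\varepsilon)+o(\varepsilon)$. As $\gamma$ is arbitrary, $\|a^{-1/2}Z^1z\|_F=o(\sqrt\varepsilon)$.

The equation $Zz=0$ gives $-Z^1z=\Delta z+\beta p^T$ for some $p$. After multiplication by $a^{-1/2}$ the two terms are asymptotically orthogonal, because
$$|\langle a^{-1}\Delta z,\beta p^T\rangle|\lesssim n^{-1/2}\|\Delta\|_F\|az\|\,\|p\|,\qquad\|az\|=o(1).$$
Thus $\mathrm{avg}(\Delta^2a^{-1})=o(\varepsilon)$. In particular Lemma 5 applies, and $\Delta\succeq-o(1)a$.

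*Upper bound.* Suppose $Z$ has $(1+3\gamma)r(a)$ eigenvalues at most $n^{-3}$. In their eigenspace, impose two sets of linear conditions on a vector $v$:

- $v_i=0$ whenever $a_i<1/n$;
- $\Phi^TU^Tav$ is orthogonal to the lowest $\lceil(1+\gamma)r(a)\rceil$ eigenvectors of $A$.

At least $\gamma r(a)$ dimensions remain. Take a normalized $z'$ whose columns span them, with $X'$ a multiple of a projection. Then $\|X'\|_F^2\lesssim\varepsilon$ and $\langle z',Zz'\rangle\le1/n$.

Write $\|z_i'\|^2-1/n=u_i^2+2u_i/\sqrt n$ with $u_i=\|z_i'\|-n^{-1/2}$, and let $\mathfrak h=\mathfrak h(z')$. Cauchy–Schwarz gives
$$\langle z',\Delta z'\rangle\ge-o(\mathfrak h^2+\varepsilon),\qquad\langle z',Z^1z'\rangle\ge\mathcal E(z')-o(\mathfrak h^2)-O(\sqrt\varepsilon\,\mathfrak h+\varepsilon).$$
The left sides sum to at most $1/n$. Together with Lemma 1, this forces $\mathcal E(z'),\mathfrak h^2=O(\varepsilon)$. Now (6) and (2) give $\langle z',Zz'\rangle\ge c(\gamma)\varepsilon-o(\varepsilon)$, a contradiction. ∎

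## IV. DOMINANT AND NEARLY DOMINANT CASE

Fix $c>0$ and suppose
$$c\le|\alpha_1|\le1-c,\qquad|\alpha_2|=\dots=|\alpha_n|=b,\qquad c\le nb\le1/c.$$
Define the *slack* $\varsigma=(\sum_{j\ge2}|\alpha_j|-|\alpha_1|)/b$. The star is dominant exactly when $\varsigma<0$. Let $Q$ be the standard normal upper tail. The *effective slack* $k$ is the unique solution of
$$k=2\sinh(1)\,n\,Q(h_0),\qquad h_0=b^2\sqrt{N/n}\,(k-\varsigma).\tag7$$

**Theorem 2.** *There is an absolute constant $c_*>0$ such that the following hold for these stars when $N/n^3\to\infty$.*

*(a) If $\varsigma<0$ and $N\ge(1+\gamma)N_c$, where $\gamma>0$ is fixed and $N_c=2n\log n/(b^4\varsigma^2)$, then $\hat r=1$ whp.*

*(b) If $k\to\infty$ and $k\le n^{c_*}$, then in probability*
$$\frac{\hat r}{k^{2/5}}\to c_0\Big(\frac{\pi^2I_1(1)^3}{12\,I_2(1)\sinh^21}\Big)^{1/5}=0.889\ldots,$$
*where $I_1,I_2$ are modified Bessel functions.*

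For a non-dominant star with $1\ll\varsigma\le n^{c_*}/2$ and $N\ge n^6$, equation (7) gives $k=\varsigma+o(1)$. For a dominant star with $|\varsigma|\asymp n$ and $N=xN_c$, where $1-c_*<x<1$ is fixed, it gives $\hat r=n^{2(1-x)/5+o(1)}$. For those stars the constant in (a) is therefore sharp.

Change signs so that $\alpha_1<0<\alpha_j$ for $j\in J=\{2,\dots,n\}$. Take $\psi=1-b^2$, so that $a_j=1$ on $J$. For an optimal $\sigma$ put
$$e=\sigma_1,\qquad\sigma_j=m_je+\tau_j\ \ (\tau_j\perp e),\qquad-\tfrac b\nu\sigma^Ts=he+h_\perp\ \ (h_\perp\perp e).$$
Let $\omega_j=s_j/b=1+O(\sqrt{\log n/n})$, $\zeta=Wa\mathbf1$, and $H_j=h\omega_j+\zeta_j$. Up to a factor $1+O(1/n)$ and a common shift $O_P(n^{-1/2})$, the $\zeta_j$ with $j\in J$ are independent standard normals. The equation $Z\sigma=0$ becomes
$$\Lambda_j\sigma_j=H_je+f_j,\qquad f_j=\sum_{l\in J}W_{jl}(\sigma_l-e)+\omega_jh_\perp\qquad(j\in J).\tag8$$
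The definition of $h$ becomes
$$h-h_0=\frac{b^2}\nu\Big(\sum_J\omega_j(1-m_j)-k'\Big),\tag9$$
where $k'=k+o_P(1)$ depends only on $s$.

The next two lemmas assume the hypotheses of (b), so $h_0\asymp\sqrt{\log n}$. Write $O^*(x)$ for $O(n^{Cc_*}x)$ with an absolute constant $C$. Put
$$\mathcal I=\{j\in J:\zeta_j\le23-h_0\},\qquad\mathcal B=J\setminus\mathcal I.$$
Then $|\mathcal I|=O^*(1)$ whp.

**Lemma 6.** *Whp $h_0-2\le h\le h_0+21$, $\Lambda_j\ge-1$ on $J$, $\sum\|\sigma_j-e\|^2=O^*(1)$, and $\|h_\perp\|=O^*(1/n)$.*

*Proof.* Let $d^2=\sum\|\sigma_j-e\|^2=2\sum(1-m_j)$. The component orthogonal to $e$ of the first row of $Z\sigma=0$ gives $\|h_\perp\|\lesssim d/n$. Hence $\|f\|_F\le3d$.

If $h<h_0-2$, then $d^2=O(k)$ by (9), while the number of indices with $H_j\le-1$ is much larger than $k$. By (8), all but $O(k)$ of them have $\Lambda_j\le-1/2$. A vector supported on two such indices and orthogonal to $s$ contradicts $Z\succeq0$.

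So $h\ge h_0-2$, and the first row gives $\Lambda_1=-h|s_1|/b+O(\sqrt n)<0$. Testing $Z$ on the vector supported on $\{1,j\}$ and orthogonal to $s$ gives $\Lambda_j\ge-o(1)$.

We use the following elementary fact, for a unit vector $v$ and a scalar $\ell\ge-1$:
$$\ell v=F+f,\quad\|F\|\ge19\quad\Longrightarrow\quad\big\|v-F/\|F\|\big\|\le3\|f\|/\|F\|.\tag{10}$$
Applied to (8), it gives $d^2\le4\,\#\{j:H_j<20\}+d^2/4$. Thus $d^2=O^*(1)$. If $h>h_0+21$ it gives $d^2=o(k)$, contradicting (9). ∎

By Gaussian conditioning,
$$W_{JJ}=W^\circ_{JJ}+(\zeta'\mathbf1^T+\mathbf1\zeta'^T)/n.$$
Here $W^\circ$ is a GOE matrix independent of $(s,\zeta)$, and $\zeta'$ is whp a bounded linear combination of $(\zeta-W^\circ a\mathbf1)_J$ and $\mathbf1$. As functions of $h$, define
$$R=(\mathrm{diag}(H_j)_{j\in\mathcal B}-W^\circ_{\mathcal{BB}})^{-1},\qquad\Xi=RW^\circ_{\mathcal{BI}},\qquad\rho_p=\tfrac1n\mathrm{tr}\,R^p,\qquad x_j=H_j/\rho_1.$$
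In the range of Lemma 6, $H_j\ge20$ on $\mathcal B$, $\rho_1\sim1/h_0$, and $\rho_2=O(h_0^{-2})$. Let $[x]$ denote $x$ clipped to $[-1,1]$.

**Lemma 7.** *Whp the Schur complement $Z_{\mathcal I}$ of $Z_{JJ}$ onto $\mathcal I$ satisfies $Z_{\mathcal I}\succeq0$, $Z_{\mathcal I}\tau_{\mathcal I}=0$, $\mathrm{corank}\,Z=1+\mathrm{corank}\,Z_{\mathcal I}$, and*
$$Z_{\mathcal I}=\Lambda_{\mathcal I}-W^\circ_{\mathcal{II}}-W^\circ_{\mathcal{IB}}\Xi+O^*(1/n).\tag{11}$$
*Moreover $m_j=[x_j]+O^*(n^{-1/4})$ on $\mathcal I$, and $\sum_J\omega_j(1-m_j)=\Upsilon(h)+O^*(n^{-1/4})$, where*
$$\Upsilon(h)=\sum_{\mathcal I}\Big(1-[x_j]+\tfrac{\rho_2}2(1-[x_j]^2)\Big).$$

*Proof.* Condition on everything except $W^\circ_{\mathcal{BI}}$. Tail bounds for Gaussian polynomials and a grid in $h$ give the following entrywise estimates, uniformly in $h$:

- $\Xi$, $W^\circ_{\mathcal{IB}}\Xi-\rho_1I$, the $h$-derivative of the latter, and $\Xi^T\Xi-\rho_2I$ are $O^*(n^{-1/2})$.
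- $\mathbf1^T\Xi$, $\omega^T\Xi$ and $\zeta'^T\Xi$ are $O^*(1)$. For the last, separate from $\zeta'$ the term $W^\circ_{\mathcal{BI}}\mathbf1$, whose norm is $O^*(1)$.
- $\sum_{j\in\mathcal B}\Xi_{ji}\Xi_{jl}W^\circ_{jt}=O^*(1/n)$ for $i,l,t\in\mathcal I$. By Wick's formula this sum has mean zero and variance $O(n^{-2})$.

For $j\in\mathcal B$ set
$$\tilde\sigma_j=e+(\Xi\tau_{\mathcal I})_j,\qquad\tilde\Lambda_j=H_j+\sum_{t\in\mathcal I}W^\circ_{jt}(m_t-1).$$
These vectors have norm $1+O^*(1/n)$. With $\sigma_{\mathcal I}$ and $h_\perp$ unchanged, they solve (8) on $\mathcal B$ up to $O^*(1/n)$ in each row. By (10),
$$\|\sigma_{\mathcal B}-\tilde\sigma\|_F\le\tfrac12\|\sigma_{\mathcal B}-\tilde\sigma\|_F+O^*(n^{-1/2}).$$
So both $\sigma_{\mathcal B}-\tilde\sigma$ and $\Lambda_{\mathcal B}-\tilde\Lambda$ have Frobenius norm $O^*(n^{-1/2})$.

Let $Z_0=\Lambda_J-W_{JJ}$, whose $\mathcal B$ block is at least $I$. For a unit $u\in\mathbb R^{\mathcal I}$, put $v=(u,\Xi u)$. The estimates above give $\|(Z_0v)_{\mathcal B}\|=O^*(n^{-1/2})$ and
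$$v^TZ_0v=u^T(\Lambda_{\mathcal I}-W^\circ_{\mathcal{II}}-W^\circ_{\mathcal{IB}}\Xi)u+O^*(1/n).$$
Here the cubic estimate controls the term containing $\tilde\Lambda_j-H_j$. Minimizing over the $\mathcal B$ coordinates lowers this value by $O^*(1/n)$. The term $ss^T/\nu$ is nonnegative, and a change of norm $O^*(n^{-1/2})$ in those coordinates makes it vanish. This proves (11).

The null vector $\sigma e$ of $Z$ has first coordinate one, and $\tau_1=0$. This gives the statements about kernels.

For $j\in\mathcal I$, equations (8) and (11) now give, up to errors $O^*(n^{-1/2})$,
$$\Lambda_jm_j=H_j,\qquad\Lambda_j\ge\rho_1,\qquad(\Lambda_j-\rho_1)\tau_j=0.\tag{12}$$
Either $\Lambda_j\le\rho_1+n^{-1/4}$ or $\|\tau_j\|=O^*(n^{-1/4})$, and both cases give the clipping rule. Finally, $\sum_{\mathcal B}(1-m_j)=\frac12\|\Xi\tau_{\mathcal I}\|_F^2+O^*(n^{-1/2})$, which gives $\Upsilon$. ∎

**Proof of Theorem 2.** The equation $Z\sigma=0$ bounds each diagonal entry of $\nu Z$ by the corresponding off-diagonal absolute row sum of $\hat\Sigma$. In both parts $\varsigma\le o(n)$. So this sum is at most $\alpha_1^2+o(1)$ in the first row and $o(1)$ in the others. Hence $D\succ0$ and $\hat r=\mathrm{corank}\,Z$.

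(a) Take all $\sigma_j=e$ and define $\Lambda$ by $Z\mathbf1=0$. Then $h=(1+o(1))b^2\sqrt{N/n}\,|\varsigma|$, so whp $\Lambda_j=H_j\ge3$ on $J$. Thus $Z_{JJ}\succ0$, and $Z$ is positive semidefinite of corank one.

(b) For fixed $x$ we have $Q(h_0-x/h_0)\sim e^xQ(h_0)$. By the law of large numbers, the counting measure of the points $h_0(h_0+\zeta_j)$, divided by $k$, converges on left half-lines to $e^x\,dx/(2\sinh1)$. Since $\int(1-[x])e^x\,dx=2\sinh1$, for fixed $u$ we get
$$\Upsilon(h_0+u/h_0)=(e^{-u}+o(1))k.$$
Differentiation gives $\Upsilon'\le-\frac{h_0}2\#\{j:|x_j|<1\}$.

Let $\hat h$ solve $\hat h-h_0=(b^2/\nu)(\Upsilon(\hat h)-k')$. The last two facts, with (9) and Lemma 7, give
$$\hat h=h_0+o(1/h_0),\qquad h=\hat h+O^*(n^{-1/4}).$$
Evaluate $x_j$ and $R$ at $\hat h$ from now on. This changes the off-diagonal entries of (11) by $O^*(n^{-3/4})$. The number $\hat h$ depends only on $(s,\zeta,W^\circ_{\mathcal{BB}})$, and we condition on these.

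Put $p_j=1-x_j^2$ and $S=\{j\in\mathcal I:p_j\ge n^{-1/20}\}$. Then $|S|\sim k$. On $S$ we have $\|\tau_j\|^2=p_j(1+O^*(n^{-1/5}))$, and on $\mathcal I\setminus S$ we have $\|\tau_j\|^2\lesssim n^{-1/20}$. The principal submatrix $Z_S$ of $Z_{\mathcal I}$ therefore satisfies
$$\langle\tau_S,Z_S\tau_S\rangle=O^*(n^{-1/2-1/40}).$$

For small $c_*$, the points $h_0(h_0+\zeta_j)$ in $[-2,2]$ are whp separated by $n^{-1/25}$. So at most two indices have $|p_j|<n^{-1/20}$. By (12), the other indices of $\mathcal I\setminus S$ have diagonal entries at least $n^{-1/19}$ in $Z_{\mathcal I}$. Delete the exceptional indices and eliminate these others by a Schur complement. It follows that $Z_S$ has at least $\hat r-3$ eigenvalues of size $O^*(n^{-9/10})$.

Next reveal the columns $w_l$ of $W^\circ_{\mathcal BS}$ in order. Given the earlier ones, $(w_i^TRw_l)_{i<l}$ is centered Gaussian with covariance $(\rho_2/n)(I+O^*(n^{-1/2}))$. Hence, off the diagonal,
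$$W^\circ_{SS}+W^\circ_{S\mathcal B}RW^\circ_{\mathcal BS}=\sqrt{|S|(1+\rho_2)/n}\;W^\flat+O^*(1/n),$$
where $W^\flat$ is a GOE matrix of size $|S|$.

Let $a_j^\flat\propto\sqrt{p_j}$ have mean square one. Any interval of length $1/k$ in $[-2,2]$ contains $O(\log k)$ of the points whp. So Theorem 1 applies to $(a^\flat,W^\flat)$ with $\lambda=0$. Denote the optimal pair of this small program by $(Z^*,Y^*)$.

Conjugate $Z_S$ by $\mathrm{diag}(\|\tau_j\|)$ and rescale. After a perturbation of size $O^*(n^{-1/5})$, this gives a feasible matrix $Z^\flat=\Lambda^\flat-a^\flat W^\flat a^\flat$. Let $Y^\flat$ be the Gram matrix of the vectors $\tau_j/\|\tau_j\|$, $j\in S$. If $c_*$ is small enough, then $\langle Z^\flat,Y^\flat\rangle\le k^{-10}$, and $Z^\flat$ has at least $\hat r-3$ eigenvalues below $k^{-10}$.

Theorem 1(i) gives $\hat r\ge\mathrm{rank}\,Y^\flat\ge(1-o(1))r(a^\flat)$. Since $Z^\flat-Z^*$ is diagonal and $Z^*Y^*=0$,
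$$\|Z^\flat-Z^*\|_F^2=\mathrm{tr}(Z^\flat Y^*Z^\flat)\le\mathrm{tr}(Z^\flat)\,\langle Z^\flat,Y^*\rangle\lesssim k^{-9}.$$
Theorem 1(ii) then gives $\hat r-3\le(1+o(1))r(a^\flat)$.

It remains to evaluate $r(a^\flat)$. The limiting measure above yields
$$\sum_Sp_j^{1/2}\sim\frac{\pi I_1(1)}{2\sinh1}\,k,\qquad\sum_Sp_j^{3/2}\sim\frac{3\pi I_2(1)}{2\sinh1}\,k,$$
which gives the stated constant. ∎

## V. NON-DOMINANT CASE

**Theorem 3.** *Fix $c>0$. Suppose $|\alpha_i|\le1-c$, $\sum\alpha_i^2\ge cn$, and $N/n^3\to\infty$. Then whp*
$$\hat r=(c_0+o(1))\left[\frac{\big(\sum(1-\alpha_i^2)^{1/2}\big)^3}{\sum(1-\alpha_i^2)^{3/2}}\right]^{1/5}.$$

*Proof.* Take $\psi=\mathrm{avg}(\Psi)$ and condition on $s$. The $a_i$ are bounded above and below, and whp $|\beta_i|\lesssim n^{-1/2}$. So Theorem 1 applies. Its proof gives $\|\Lambda\|\lesssim\sqrt n$. Since $\nu=o(1/n)$, we have $D\succ0$, and (1) solves CMTFA. ∎

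For these stars, [1] shows that the exact covariance yields a single factor. Theorem 3 puts no upper limit on $N$, so further sampling does not move the answer toward one.

## VI. CONCLUSION

For $N\gg n^3$, sampling replaces the dichotomy between ranks $1$ and $n-1$ by a two-fifths power law in both regimes studied. For well spread loadings, its constant is set by the noise standard deviations. Near dominance, its argument is the effective slack. We have not treated smaller samples, effective slack between $n^{c_*}$ and $n$, or unequal small loadings near dominance.

## APPENDIX A

### An exact identity

Let $g_0\sim\mathcal N(0,I/n)$ be independent of $W$, and let $u_1=ag_0/\|ag_0\|$. Given $u_1,\dots,u_t$, let $P_t$ project onto their span and set
$$\tilde g_t=(I-P_t)Wu_t,\qquad u_{t+1}=\frac{(I-P_t)a\tilde g_t}{\|(I-P_t)a\tilde g_t\|}.$$
At each step, the compression of $W$ to the unexplored subspace is a fresh GOE compression. We may therefore write $\tilde g_t=(I-P_t)g_t$ with independent $g_t\sim\mathcal N(0,I/n)$. Let $U,G,\tilde G$ collect these vectors for $1\le t\le L$, and let $G_-=[g_0,\dots,g_{L-1}]$.

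Define upper triangular matrices by $\Theta_{st}=u_s^Ta\tilde g_t$ and $\Theta'_{st}=u_s^Tg_t$ for $s\le t$. For fixed unit vectors, their bilinear forms are martingales with conditionally Gaussian increments of total variance $O(1/n)$. A net argument gives $\|\Theta\|,\|\Theta'\|\lesssim\sqrt\kappa$ whp. It also bounds their compressions between fixed subspaces of dimension at most $d\ge\log n$ by $O(\sqrt{d/n})$.

Also $u_{t+1}^Ta\tilde g_t=1+O(\kappa)$, and $u_s^Ta\tilde g_t=0$ for $s>t+1$. Consequently
$$\tilde G=G-U\Theta',\qquad U^Ta\tilde G=I-\nabla+\Theta+O(\kappa),$$
$$U=a(G_-+O(\sqrt\kappa)),\qquad U^TaU=\mu I+O(\sqrt\kappa).\tag{13}$$

The matrix $\tilde G^Ta\tilde G$ is exactly diagonal, because $a\tilde g_s$ lies in the range of $P_t$ for $s<t$. Its entries are $\chi-\pi_t+O(n^{-1/2}\log n)$, where
$$\pi_t=\mathrm{avg}(aP_t)=(\mu+o(1))t/n.$$
Put $y=U^Taz$ and $x=az-Uy$. Expanding $W$ in the basis $u_t$ gives
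$$\langle az,Waz\rangle=2\langle az,\tilde Gy\rangle+\langle x,Wx\rangle+\sum(u_t^TWu_t)\|y_t\|^2.$$
Completing the square gives, uniformly for bounded $\|az\|_F$,
$$\mathcal E(z)=\|z-\tilde Gy\|_a^2+\sum\pi_t\|y_t\|^2+\chi\|x\|_F^2-\langle x,Wx\rangle+o(\varepsilon).\tag{14}$$

### A comparison principle

Take $z$ normalized with $n$ columns, rotated so that $q=x^Tx$ is diagonal. Let $\Gamma$ be an independent $n\times n$ matrix of $\mathcal N(0,1/n)$ entries, and let $\gamma_j$ be independent standard normals. Conditionally on the construction above, compare the processes
$$\langle x,Wx\rangle+\sqrt{2/n}\sum\gamma_jq_j\qquad\text{and}\qquad2\langle x,\Gamma q^{1/2}\rangle.$$
Their variances agree. The first covariance exceeds the second by $\frac2n\|x^Tx'-(qq')^{1/2}\|_F^2\ge0$. The added sum is uniformly $o(\varepsilon)$ whp.

By Slepian's inequality, a uniform lower bound on $\mathcal E$ that does not involve $\Gamma$ may be proved, up to $o(\varepsilon)$, with the second process in place of $\langle x,Wx\rangle$. Set $\tilde\Gamma=(I-P_L)\Gamma$ and $\xi=\tilde Gy+\tilde\Gamma q^{1/2}$. The matrix $\tilde G^Ta\tilde\Gamma$ vanishes except in its last row, whose entries are $O(n^{-1/2}\log n)$. Completing the square again, it suffices to bound
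$$\tilde{\mathcal E}(z)=\|z-\xi\|_a^2+\sum\pi_t\|y_t\|^2+\pi_L\,\mathrm{tr}\,q.\tag{15}$$

**Proof of Lemma 1.** Use the comparison with no steps of the construction. Then $\tilde{\mathcal E}=\|z-\xi\|_a^2$, where $\xi=\Gamma q^{1/2}$ and $q$ holds the eigenvalues of $X$. Since $|\mathfrak h(z)-\mathfrak h(\xi)|\le\|z-\xi\|_a$, it suffices to show, uniformly in $q$, that
$$c\|q\|_F-o(\sqrt\varepsilon)\le\mathfrak h(\xi)\le C\|q\|_F.$$

Let $v_i=\sum_jq_j(n\Gamma_{ij}^2-1)$. Then $\mathfrak h(\xi)^2\lesssim\frac1n\sum v_i^2$. The matrix $(n\Gamma_{ij}^2-1)$ has norm $O(\sqrt n)$ whp, which gives the upper bound.

For the lower bound, $\mathfrak h(\xi)\gtrsim\frac1n\sum a_i\min(|v_i|,1)$. By Paley–Zygmund, this average has mean $\gtrsim\|q\|_F$. Symmetrization and contraction bound its expected uniform deviation over the simplex by $O(\sqrt{\log n/n})=o(\sqrt\varepsilon)$. ∎

**Proof of Lemma 2.** Put $V=G\Phi$. Let $\delta_i(M)$ be $\frac12(nV_i^TMV_i-\mathrm{tr}\,M)$, clipped at $\pm\sqrt\varepsilon\log^2n$. Clipping changes the moments used below by less than any power of $n$. In particular $\mathbb E\delta_i^2\approx\frac12\|M\|_F^2$, which gives the claim about $\delta(X^0)$.

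*Estimates uniform in $M$.* For $w\in\{a,a^2\}$, apply Bernstein's inequality over nets of size $e^{O(K^2\log n)}$, in $M$ and in the test matrix. Whp,
$$|\mathrm{avg}(w\delta)|+\|V^Tw\delta V-\mathrm{avg}(w\delta)I-\mathrm{avg}(w)M\|_F\le\sqrt\varepsilon\,n^{-1/11},$$
$$V^Ta\delta^2V\preceq\chi\big(\tfrac12\|M\|_F^2I+2M^2\big)+o(\varepsilon)I.\tag{16}$$

Let $\bar G=[g_0,G]$ and $F=[\bar G,\Gamma]$. After rotating the columns of $\bar G$, the matrix $V$ is a block of $F$ independent of the rest. Let $E_w$ be $F^Tw\delta F-\mathrm{avg}(w\delta)I$ with its $V,V$ block set to zero.

Consider stacked matrices $B=[0;y;q^{1/2}]$, with $q$ diagonal, such that
$$\|B\|_F=1,\qquad\|BB^T\|_F^2\le C_0\varepsilon,\qquad\|y-\Phi\Phi^Ty\|_F\le n^{-2\eta}.$$
We claim that, uniformly in $M$ and $B$,
$$\langle E_w,BB^T\rangle=o(\varepsilon),\qquad\|(E_wB)_{\bar G}\|_F\le\sqrt\varepsilon\,n^{-1/11},\tag{17}$$
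where the subscript selects the rows belonging to $\bar G$.

Fix $M$ and $V$. Whp the following bounds hold, up to a factor $C\|\delta\|$:

- the $\bar G,\bar G$ block of $E_w$, and each column of its $\bar G,\Gamma$ block, has norm at most $\sqrt\kappa$;
- each column of the $V,\Gamma$ block, and each diagonal entry of the $\Gamma,\Gamma$ block, has norm at most $\sqrt{K/n}$.

The two suprema over $B$ therefore have medians $O(\|\delta\|(\sqrt\kappa\,n^{-2\eta}+\sqrt{K/n}))$ and $O(\|\delta\|\sqrt\kappa)$. On the convex set $\|F\|\le4$, they are Lipschitz in $F$ with constants $O(\|\delta\|\sqrt\varepsilon)$ and $O(\|\delta\|)$. Gaussian concentration and a union bound over the net in $M$ cost these constants times $O(K\sqrt{\log n/n})$. This proves (17).

*The inequality.* By the comparison principle, it suffices to prove the conclusions for $\tilde{\mathcal E}$, assuming $\tilde{\mathcal E}(z)\le2C_0\varepsilon$. Put $u=z-\xi$. From (15), $\|u\|_a^2\lesssim\varepsilon$ and $\mathrm{tr}\,q\lesssim n^{-\eta}$. By (13),
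$$U^Tau=\nabla y-\Theta y-U^Ta\tilde\Gamma q^{1/2}+O_F(\kappa).$$
Thus $\|\nabla y\|_F\lesssim\sqrt\kappa$, and $\bar y=\Phi\Phi^Ty$ satisfies $\|y-\bar y\|_F\lesssim n^{-5\eta/2}$. In particular $\mathrm{tr}\,\hat X=1-o(1)$. Also $B^TB=z^Ta^2z$, so (17) applies.

The matrix $\Phi'^T\Theta\Phi$ and the columns of $\Phi'^TU^Ta\tilde\Gamma$ have norm $O(\sqrt{K/n})$. Hence
$$\Phi'^TU^Tau=\Phi'^T\nabla\bar y+o_F(\sqrt\varepsilon).\tag{18}$$

Next, $\xi=FB-Uy'$, where $y'=\Theta'y+U^T\Gamma q^{1/2}=O_F(\sqrt\kappa)$. Since $\|y\|\le\|X\|_F^{1/2}\lesssim n^{-1/10}$, estimates (13), (16) and (17) give
$$\|U^Ta\delta FB\|_F+\|U^Ta\delta\xi\|_F\lesssim\sqrt\varepsilon\,n^{-1/11}.\tag{19}$$
Using (19) to discard $Uy'$, and using $\xi=G\bar y+O_F(n^{-\eta/2})$, we obtain
$$\sum a_i\delta_i\big(\|\xi_i\|^2-\tfrac1n\big)=\chi\langle M,\hat X\rangle+o(\varepsilon),\qquad\|\delta\xi\|_a^2\le\tfrac\chi2\|M\|_F^2+o(\varepsilon).$$
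So the left side of (4), with $\tilde{\mathcal E}$ in place of $\mathcal E$, is at least
$$\|u+\delta\xi\|_a^2+\mu\sum\tfrac tn\|\bar y_t\|^2+\chi\langle M,\hat X\rangle-\tfrac\chi2\|M\|_F^2-o(\varepsilon).$$
Finally, by (13), (18) and (19),
$$\|u+\delta\xi\|_a^2\ge\frac{\|U^Ta(u+\delta\xi)\|_F^2}{\|U^TaU\|}\ge\mu^{-1}\|\nabla\bar y\|_F^2-o(\varepsilon).\qquad∎$$

## APPENDIX B

Let $T=\lceil n^{1/50}\rceil$. Lemmas 4 and 5 both use the following construction.

**Lemma 8.** *Suppose the construction of Appendix A has been run for $L$ steps, or for none. Let $x$ be determined by the revealed data and have at most $\sqrt n$ columns, all in the unexplored subspace. There is $u=\Gamma_*(x^Tx)^{1/2}$ such that, with probability $1-O(n^{-2})$, both $\langle au,Wx\rangle$ and $\mathcal E(u)$ equal $(\chi+O(1/T))\|x\|_F^2$. Here $\Gamma_*$ is independent of the revealed data and has i.i.d. centered Gaussian entries of variance at most $T/n$.*

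*Proof.* Write $x=U_0(x^Tx)^{1/2}$ with $U_0$ orthonormal. For $j=0,1,\dots,T$, reveal $WU_j$. Its projection onto the unexplored subspace equals that of a fresh Gaussian matrix $\Gamma_{j+1}$. Let $U_{j+1}$ be the polar factor of the projection of $a\Gamma_{j+1}$ onto that subspace.

Only $O(L)$ dimensions are explored, so $U_j=a\Gamma_j+O(\sqrt\kappa)$ for $j\ge1$. Up to $O(\sqrt\kappa)$, the matrix $U_l^TWU_j$ is therefore $\chi I$ if $|l-j|=1$ and zero otherwise.

Take $\Gamma_*=\sum_{j=1}^Tc_j\Gamma_j$ with $c_j=1-(j-1)/T$. Up to $O(T^2\sqrt\kappa)\|x\|_F^2$, the two quantities are $\chi c_1\|x\|_F^2$ and
$$\chi\Big(2\sum c_j^2-2\sum c_jc_{j+1}\Big)\|x\|_F^2=\chi(1+1/T)\|x\|_F^2.\qquad∎$$

**Proof of Lemma 4.** *Construction.* Let $y^0y^{0T}$ minimize $\langle A_0,\cdot\rangle+\frac\chi2\|\cdot\|_F^2$ over positive semidefinite matrices of trace one with last row zero. By (2) the minimum is $\mathcal E_0+o(\varepsilon)$. We may take $y^0$ with $O(n^{2/5})$ columns, and
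$$\|y^0\|,\ \|\nabla y^0\|_F\lesssim\sqrt\varepsilon,\qquad\|\nabla y^0\|\lesssim\varepsilon.$$

Let $\Pi$ project onto the left singular vectors of $\nabla$ with singular value at least $n^{-2\eta}$. Put $y^1=\nabla^{-1}\Pi\Theta y^0$ and $y=y^0+y^1$. The bounds on $\Theta$ give
$$\|y^1\|_F\le\sqrt\varepsilon\,n^{3\eta},\qquad\|y^1\|\le\varepsilon n^{3\eta},\qquad(\nabla-\Theta)y=\nabla y^0+o_F(\sqrt\varepsilon).$$

Let $\xi=Gy^0$ and $\delta_i=\frac12(n\|\xi_i\|^2-1)$. The rows of $G$ are independent, and second moment estimates give
$$\|\delta\xi\|_a^2=\tfrac\chi2\|y^0y^{0T}\|_F^2+o(\varepsilon),\qquad U^Ta\delta\xi=o_F(\sqrt\varepsilon).$$
Define $\bar z=\tilde Gy-\delta\xi+Uv$, with $v$ chosen so that $U^Ta\bar z=y$. By (13), $v=\nabla y^0/\mu+o_F(\sqrt\varepsilon)$.

The matrix $x=a\bar z-Uy$ is $O_F(\sqrt\varepsilon\,n^{3\eta})$, because only the last column of $a\tilde G$ leaves the range of $U$. Since $W$ is fresh on the columns of $x$, we have $\langle x,Wx\rangle=o(\varepsilon)$. So (14) gives
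$$\mathcal E(\bar z)=\mathcal E_0+\chi\|x\|_F^2+o(\varepsilon).$$

Take $u$ from Lemma 8 and put $z=\bar z+u$. The cross term in $\mathcal E(z)$ is $-2\langle au,Wx\rangle$ plus the inner product of $u$ with a revealed matrix of bounded Frobenius norm. The latter is $o(\varepsilon)$. Hence $\mathcal E(z)=\mathcal E_0+o(\varepsilon)$.

*Constraints.* By (13),
$$z=(I-\delta)\xi+E+u+o_F(\sqrt\varepsilon),\qquad E=Gy^1+aG_-y^2,\qquad y^2=\nabla y^0/\mu-\Theta'y^0.$$
The matrix $y^2$ obeys the same bounds as $y^1$, so $\max\|E_i\|\lesssim n^{-3/5+4\eta}$. Up to $o(\varepsilon)$ and a constant factor, $\sum(\|z_i\|-n^{-1/2})^2$ is at most
$$n\sum\big(\delta_i^4/n^2+\|E_i\|^4+\|u_i\|^4+(\xi_i^Tu_i)^2+(\xi_i^TE_i)^2\big).$$
The first four terms contribute $o(\varepsilon)$, by the stated bounds and the independence of $\Gamma_*$.

For the last, matrix Chernoff [19], applied to the independent vectors $\bar G_i\bar G_i^T-I/n$, gives whp for all $M$
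$$\sum_i(\bar G_i^TM\bar G_i-\mathrm{tr}\,M/n)^2\lesssim\kappa^2\log n\,\|M\|_F^2.$$
The two matrices $M$ arising from $\xi_i^TE_i$ are $O_F(\varepsilon n^{3\eta})$. Their traces are $\langle y^0,y^1\rangle$ and $\langle y^0-\nabla y^0,y^2\rangle$. Both are $o(\sqrt\varepsilon)$, because
$$|\langle y^0,y^1\rangle|\lesssim\varepsilon n^{5\eta},\qquad\langle y^0,\nabla y^0\rangle=\tfrac12\|\nabla y^0\|_F^2,\qquad\langle y^0,\Theta'y^0\rangle=O_P(n^{-1/2}).$$
So the last term also contributes $o(\varepsilon)$.

The rows of $(I-\delta)\xi$ are independent and symmetric, $\|E\|=o(\sqrt\varepsilon)$, and $\Gamma_*$ is Gaussian. Hence $\|z^T\beta\|=o(\sqrt\varepsilon)$. Normalize the rows and apply Lemma 3 to $\sqrt n\,z$. This meets both constraints and changes $z$ by $o_F(\sqrt\varepsilon)$. By Cauchy–Schwarz for the nonnegative form $\mathcal E(\cdot)+\varepsilon\|a\cdot\|_F^2$, the energy changes by $o(\varepsilon)$. ∎

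**Proof of Lemma 5.** All estimates below hold simultaneously for every index $i$, and may be taken with $\Lambda_i\le\Lambda_i^0$, since otherwise there is nothing to prove. Let $\sigma$ be optimal. A circle denotes deletion of coordinate $i$, with padding by zero where needed. Let $w$ be column $i$ of $W$ with that coordinate deleted.

*Separating the factor term.* The vector $f=e_i-\beta_i\beta^\circ/\|\beta^\circ\|^2$ is orthogonal to $\beta$. Put
$$\ell=f^TZf=\Lambda_i+o(a_i),\qquad v=-(Zf)^\circ=a_i\,a\big(w+O(n^{-1/2})\big),\qquad\hat\sigma=\sigma-f\sigma_i^T.$$
For $j\ne i$ we have $\|\hat\sigma_j\|^2=1+O(a_i^2/n)$. The equation $Z\sigma=0$ gives $Z^\circ\hat\sigma=v\sigma_i^T$ and $\langle\hat\sigma,Z^\circ\hat\sigma\rangle=\ell$.

*Deleting coordinate $i$.* Let $(Z',\sigma')$ solve the program without coordinate $i$. This pair is independent of $w$. By Lemma 3, the optimal value falls by at most $O(\sqrt n)$. Lemmas 1 and 4 then give $\|a\sigma'\sigma'^Ta\|_F\lesssim n^{4/5}$. Concentration in $w$ yields $\|\sigma'^Tv\|=a_i(1+o(1))$.

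Set $\Omega=a+|\Lambda|$. For a vector $y$ with entries bounded by a constant,
$$y^T\Omega y\lesssim\sqrt n\,\|ay\|+\mathrm{tr}\,|\Lambda-\Lambda^0|.$$
Thus $\|\Omega^{1/2}\sigma'\|$ and $\|\Omega^{1/2}\hat\sigma\|$ are $O(n^{9/20})$.

Let $\Delta'=Z^\circ-Z'$, which is diagonal, and put $d^2=\mathrm{tr}(\Delta'^2\Omega^{-1})$. Project the columns of $\Omega^{-1}\Delta'\sigma'$ off $\beta^\circ$, obtaining a matrix $B$. Since $|\beta_j|\lesssim\Omega_j/\sqrt n$, the preceding norm bound gives
$$\langle B,Z^\circ\sigma'\rangle=(1+o(1))d^2,\qquad\langle B,Z^\circ B\rangle\lesssim d^2.$$
By Cauchy–Schwarz, $d^2\lesssim\langle\sigma',Z^\circ\sigma'\rangle=\mathrm{tr}\,\Delta'$. On the other hand,
$$0\le\langle\hat\sigma,Z'\hat\sigma\rangle=\ell-\mathrm{tr}\,\Delta'+O(a_i^2d/\sqrt n).\tag{20}$$
Hence $d=O(1)$.

*Two test vectors.* Apply Lemma 8 to $x=e_i$. Delete entry $i$ of the resulting vector and project it off $\beta^\circ$. The result $u$ has entries $O(\sqrt{T\log n/n})$, and
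$$v^Tu=a_i(\chi+o(1)),\qquad u^TZ^\circ u=\chi+o(1),\qquad u^T\Delta'u=o(1).$$
Also $\|u^T\Delta'\sigma'\|$ and $\|u^T\Delta'\hat\sigma\|$ are $O(\|u\|_\infty\,d\,n^{9/20})=o(1)$.

Positivity of $Z'$ on $\hat\sigma\sigma_i-a_iu$ gives $\langle\hat\sigma,Z'\hat\sigma\rangle\ge\chi a_i^2-o(a_i)$. By (20),
$$\mathrm{tr}\,\Delta'\le\ell-\chi a_i^2+o(a_i).$$
Let $p=\sigma'^Tv/\|\sigma'^Tv\|$. Positivity of $Z$ on $f+\sigma'p+a_iu$ gives
$$\ell\ge2a_i+\chi a_i^2-\mathrm{tr}\,\Delta'-o(a_i).$$
Combining the last two inequalities, $\Lambda_i\ge a_i+\chi a_i^2-o(a_i)$. ∎
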